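\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\renewenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$}

\title{\LARGE\bf Scheduling Communication for Linear-Quadratic Pursuit-Evasion Games with Independent Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a finite-horizon linear-quadratic pursuit-evasion game in which the pursuer learns the state only through finitely many packets requested from a remote sensor. For an ideal channel, Maity showed that the number of requests is minimized by placing them at successive escape times of a Riccati equation, and left random delays and dropouts open. We extend this theorem to independent, identically distributed delays. We assume that each packet repeats the earlier samples, that the evader observes requests and arrivals, and that the payoff is averaged over the delays. For every delay law, dropouts included, and every fixed schedule, the best guaranteed payoff is either the continuous-communication value or infinite. An exact Riccati test separates the two cases, and in the first we give an explicit saddle point. If the delay has a nondecreasing hazard rate, we determine the minimum number of requests and optimal request times. These are escape times of a Riccati equation with an additional hazard term, and no adaptive or randomized pursuer achieves a finite worst-case payoff with a smaller budget.
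\end{abstract}

\section{Introduction}

The classical solution of the linear-quadratic pursuit-evasion game \cite{ho} is a pair of state feedback laws. Maity \cite{maity} asked how often the pursuer actually has to see the state when the evader sees it all the time. The main result of that paper, \cite[Theorem~2]{maity}, computes a smallest set of communication instances that preserves the value of the game. Working backwards from the final time, each instance is the escape time of a Riccati equation restarted at the following instance. A single gap that is too long makes the payoff infinite. The result therefore relies on immediate and certain delivery, and \cite[Section~V]{maity} poses two open problems: how to choose the instances under stochastic delays, and how dropouts affect the payoff.

In this paper, the packets suffer independent, identically distributed delays, which may be unbounded or infinite. Several packets can be in flight, and they can overtake each other. Each packet repeats the earlier samples, the evader observes requests and arrivals, and the players optimize the expected payoff. Within this model we obtain: (i) for every delay law, a necessary and sufficient condition for a fixed schedule to preserve the value, together with equilibrium controls (Theorem~\ref{thm:test}); and (ii) for every delay law with a nondecreasing hazard rate, the exact minimum number of requests over all adaptive and randomized pursuers, together with optimal instances (Theorem~\ref{thm:opt}). The second result covers constant, uniform and exponential delays, and its zero-delay case is the theorem of \cite{maity}. The first implies that finitely many requests preserve the value exactly whenever arbitrarily short delays have positive probability, however heavy the tail of the delay is.

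The closest earlier work besides \cite{maity} is the game-theoretic treatment of $H_\infty$ control with sampled or delayed state measurements \cite{basar, bb}, where the timing is deterministic and given. Sampling patterns and message counts under an $H_\infty$ constraint are optimized for reliable channels in \cite{mirkin, balaghi, antunes, aspeel}. Games with costly sensing and stochastic disturbances are studied in \cite{huang, aggarwal}. Random channels are familiar in networked control, e.g., LQG control with random delays \cite{nilsson} and matrix-inequality designs for $H_\infty$ control with dropouts or random sampling \cite{seiler, gao}. In those works the transmission process is part of the data. We are not aware of an earlier exact solution of the scheduling problem for this game with random delays.

Several ingredients are borrowed. Hazard terms appear in the Riccati equations of games with Markovian jumps \cite{pan}. Letting each packet make up for its predecessors is a known device for lossy links \cite{gupta}. Our estimator follows the worst-case estimation principle of \cite{bb}, and the backward induction that verifies it is modeled on the contraction completions of Arveson \cite{arveson} and Parrott \cite{parrott}. What is new is to carry out this induction when the delivery times and their order are random, and to use a comparison of hazard rates to show that a backward greedy schedule is optimal. The proofs are self-contained.

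Section~\ref{sec:form} describes the game and the channel. Section~\ref{sec:ideal} recalls the ideal channel and introduces a running example. Section~\ref{sec:main} contains the results, and Section~\ref{sec:concl} discusses their limits.

\section{Problem Formulation} \label{sec:form}

As in \cite{maity}, the state obeys
\begin{align} \label{eq:dyn}
\dot x = Ax + Bu_p + Cu_e, \qquad x(t_0)=x_0,
\end{align}
where $x_0\in\R^{n_x}$ is known to both players. The pursuer chooses $u_p$ to minimize, and the evader chooses $u_e$ to maximize, the expectation $J=\E[\bar J]$ of
\begin{align*}
\bar J = \int_{t_0}^{t_f}\!\!\big(\|x\|_Q^2+\|u_p\|_{R_p}^2-\|u_e\|_{R_e}^2\big)\d t+\|x(t_f)\|_{Q_f}^2 .
\end{align*}
All matrices are constant, $R_p,R_e\succ0$, and $Q,Q_f\succeq0$. We write $G=CR_e^{-1}C\T$ and $H=t_f-t_0$.

A pursuer with budget $N$ makes requests at times $t_1\le\dots\le t_N$ in $[t_0,t_f]$. Simultaneous requests are counted separately, and unused ones are placed at $t_f$. Packet $j$ leaves the sensor at $t_j$ and arrives at $t_j+d_j$. The delays $d_j\in[0,\infty]$ are independent, with common survival function
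\[
S(a)=\Pr(d_j>a),\qquad a\in\R .
\]
Thus $S(a)=1$ for $a<0$, and $d_j=\infty$ represents a dropout. Packet $j$ contains its index and the samples $x(t_1),\dots,x(t_j)$. Repeating old samples changes nothing if all packets arrive in order. All our impossibility statements hold, with the same proofs, even if packet $j$ contains the entire trajectory up to $t_j$.

Each player has a private random seed. The seeds and the delays are mutually independent, and $J$ averages over all of them. At time $t$ the pursuer knows its seed and the packets received by time $t$, with their arrival times. Its strategy $\mu_p$ determines $u_p(t)$ from this information. It also determines whether $t_j\le t$ from the seed and those of the packets $1,\dots,j-1$ received by time $t$. The rules are Borel, are defined for all values of the delays, and produce square-integrable inputs. We call the schedule \emph{fixed} if the $t_j$ are constants.

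The evader's strategy $\mu_e$ is a causal Borel function of its seed, the state, and the times and indices of the requests and arrivals so far. Neither player knows when a packet in flight will arrive. We admit all evader strategies that give a well-defined play in which the deviation $w$, defined in \eqref{eq:w} below, satisfies $\E\int\|w\|^2\d t<\infty$. The payoff guaranteed by $\mu_p$ is
\[
U(\mu_p)=\sup_{\mu_e}J(\mu_p,\mu_e).
\]

\section{Equilibria over an Ideal Channel} \label{sec:ideal}

\begin{assumption} \label{asm:P}
The Riccati equation
\begin{align*}
\dot P+A\T P+PA+Q+P(G-BR_p^{-1}B\T)P=0,
\end{align*}
with $P(t_f)=Q_f$, has a solution on $[t_0,t_f]$.
\end{assumption}

This holds under the standing assumption of \cite{maity}, and we impose it throughout. Define
\begin{gather}
A_1=A+GP,\quad W=PBR_p^{-1}B\T P,\quad V=\|x_0\|^2_{P(t_0)},\nonumber\\
w=u_e-R_e^{-1}C\T Px. \label{eq:w}
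\end{gather}
Since the evader sees $x$, choosing $u_e$ is the same as choosing $w$. We split the state as $x=\bar x+\eta$, where
\begin{align}
\dot{\bar x}&=A_1\bar x+Bu_p, & \bar x(t_0)&=x_0, \nonumber\\
\dot\eta&=A_1\eta+Cw, & \eta(t_0)&=0. \label{eq:eta}
\end{align}
The pursuer can compute $\bar x$, so a sample of $x$ gives a sample of $\eta$. Integrating the derivative of $x\T Px$ yields
\begin{align} \label{eq:square}
\bar J=V+\!\int_{t_0}^{t_f}\!\!\big(\|u_p+R_p^{-1}B\T Px\|^2_{R_p}-\|w\|_{R_e}^2\big)\d t .
\end{align}
We call the play with $w=0$ \emph{nominal}. It gives $\bar J\ge V$ against every pursuer. Hence $U(\mu_p)\ge V$, and any $\mu_p$ with $U(\mu_p)=V$ forms a saddle point with $w=0$. In particular, $V$ is the value under continuous communication.

For zero delay, \cite[Theorem~2]{maity} sets $t_{N+1}=t_f$ and takes $t_i$ to be the escape time of
\begin{align} \label{eq:maity}
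\dot\Pi+A\T\Pi+\Pi A-Q-\Pi G\Pi=0,
\end{align}
solved backwards from $\Pi(t_{i+1})=-P(t_{i+1})$.

\begin{example} \label{ex}
In the relative position $x\in\R^2$, the example of \cite{maity} has $A=Q=0$, $B=-C=Q_f=I$, $R_p=\frac14I$, $R_e=\frac12I$ and $[t_0,t_f]=[0,1]$. Then $P=(3-2t)^{-1}I$. Over an ideal channel one request at time $\frac12$ suffices. A single request cannot be made earlier than $\frac12$ or later than $\frac34$. \hfill$\triangle$
\end{example}

The example suggests that a packet that misses the deadline $\frac34$ with positive probability is useless, because the evader can scale its gain without bound. However, the evader must spend control effort before it knows that the packet will be late, and that expense scales in the same way. We therefore ask: (i) Which schedules preserve the value under a given delay law? (ii) How should the pursuer use stale samples? (iii) How many requests are needed, and when should they be made?

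\section{Game under Randomly Delayed Communication} \label{sec:main}

A \emph{weight} is a nonincreasing function $F:[t_0,t_f)\to[0,1]$. It will represent the probability that a deviation is still unobserved. For a deterministic $w\in L^2$ with response \eqref{eq:eta}, let
\begin{align*}
\ell_w=\|\eta\|_W^2-\|w\|_{R_e}^2,\qquad q_F(w)=\int_{t_0}^{t_f}F\,\ell_w\,\d t .
\end{align*}
We associate with $F$ the Riccati equation in integral form
\begin{align}
M(t)&=\int_t^{t_f}\frac{F(r)}{F(t)}\,\mathcal R(r,M(r))\,\d r, \label{eq:M}\\
\mathcal R(\cdot,M)&=A_1\T M+MA_1+W+MGM, \nonumber
\end{align}
with $0/0=0$. The kernel lies in $[0,1]$ and $\mathcal R$ is locally Lipschitz in $M$. Picard iteration therefore gives a unique bounded symmetric solution near $t_f$, which continues backwards as long as it remains bounded. Let $\sigma(F)$ be its \emph{escape time}: $M$ is bounded on $[s,t_f)$ for each $s>\sigma(F)$, and unbounded on $(\sigma(F),t_f)$. If $M$ is bounded on the whole horizon, we set $\sigma(F)=t_0$.

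If $F$ is absolutely continuous and bounded away from zero, with hazard rate $\lambda_F=-\dot F/F$, then \eqref{eq:M} reads $\dot M=-\mathcal R+\lambda_FM$. The matrix $\Pi=-P-M$ then satisfies
\begin{align} \label{eq:Pi}
\begin{split}
&\dot\Pi+A\T\Pi+\Pi A-Q-\Pi G\Pi=\lambda_F\,(\Pi+P),\\
&\Pi(t_f)=-Q_f .
\end{split}
\end{align}
This is \eqref{eq:maity} with one additional term. The integral form also covers weights that jump or reach zero.

For every weight, $FM$ is Lipschitz on $[s,t_f)$ when $s>\sigma(F)$, has derivative $-F\mathcal R$, and tends to zero at $t_f$. Differentiating $\eta\T FM\eta$ along any solution of $\dot\eta=A_1\eta+Cw$ gives
\begin{align} \label{eq:id}
\int_s^{t_f}\!\!F\big(\|\eta\|_W^2&-\|w\|^2_{R_e}\big)\d t=F(s)\,\eta(s)\T M(s)\eta(s)\nonumber\\
&-\int_s^{t_f}\!\!F\,\|w-R_e^{-1}C\T M\eta\|_{R_e}^2\d t .
\end{align}
Taking $w=0$ shows that $M\succeq0$. The next lemma is a weighted version of the classical conjugate point condition; cf.\ \cite{bb}.

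\begin{lemma} \label{lem:jacobi}
Let $s\in[t_0,t_f)$. Then $q_F(w)\le0$ for all $w\in L^2$ that vanish before $s$ if and only if $s\ge\sigma(F)$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(F)$. For $s>\sigma$ the inequality follows from \eqref{eq:id} with $\eta(s)=0$. It extends to $s=\sigma$ because $q_F$ is continuous on $L^2$.

Suppose that the inequality holds for some $s<\sigma$. Then $M$ is unbounded near $\sigma$, so $F(r_0)>0$ for some $r_0>\sigma$. Let $\mathcal V$ be the reachable subspace of $(A,C)$ and $\Lambda$ the orthogonal projection onto it. Equation \eqref{eq:eta} differs from $\dot\eta=A\eta+Cv$ by a bounded state feedback. Hence there is a constant $c$ such that, for all $r\in(\sigma,r_0]$ and $y\in\mathcal V$, some $w$ steers $\eta$ from $0$ at time $s$ to $y$ at time $r$ with $\int_s^r\|w\|^2_{R_e}\d t\le c\|y\|^2$. The constant is uniform because $r-s\ge\sigma-s>0$. Continue with $w=R_e^{-1}C\T M\eta$ after $r$. By \eqref{eq:id},
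\[
0\ge q_F(w)\ge -c\|y\|^2+F(r_0)\,y\T M(r)y .
\]
Thus $\Lambda M\Lambda$ is bounded on $(\sigma,t_f)$. Since $A_1\Lambda=\Lambda A_1\Lambda$ and $G=\Lambda G\Lambda$,
\begin{align*}
\mathcal R\Lambda={}&A_1\T(M\Lambda)+(M\Lambda)A_1\Lambda+W\Lambda\\
&+(M\Lambda)G(\Lambda M\Lambda).
\end{align*}
This is affine in $M\Lambda$ with bounded coefficients, so \eqref{eq:M} and Gr\"onwall's inequality bound $M\Lambda$. Then $MGM=(M\Lambda)G(M\Lambda)\T$ is bounded, and a second application of Gr\"onwall's inequality bounds $M$. This is a contradiction.
\end{proof}

\begin{lemma} \label{lem:mono}
If two weights satisfy $F=g\tilde F$, where $g\ge0$ is bounded and nonincreasing, then $\sigma(F)\le\sigma(\tilde F)$.
\end{lemma}

\begin{proof}
For $a>0$, the set $\{g>a\}$ is an initial interval. Let $b_a$ be its right endpoint, with $b_a=t_0$ if it is empty. Let $w$ vanish before $\sigma(\tilde F)$. Switching $w$ off at $b_a$ leaves $\ell_w$ unchanged before $b_a$ and makes it nonnegative afterwards. Therefore
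\begin{align*}
q_F(w)&=\int_0^\infty\!\!\int_{t_0}^{b_a}\tilde F\ell_w\,\d t\,\d a\\
&\le\int_0^\infty q_{\tilde F}\big(w\one_{[t_0,b_a)}\big)\,\d a\le0 .
\end{align*}
Lemma~\ref{lem:jacobi} gives both the last inequality and the conclusion.
\end{proof}

\subsection{Existence of a Value-Preserving Schedule}

For $1\le i\le N$, let
\[
\rho_i=\min_{j\ge i}\,(t_j+d_j),\qquad \rho_{N+1}=\infty .
\]
This is the time at which the $i$-th sample is first delivered by one of the packets $i,\dots,N$. Note that $t_i\le\rho_i\le\rho_{i+1}$.

The following description of $\rho_i$ is useful for adaptive pursuers. Fix the pursuer's seed and $d_1,\dots,d_{i-1}$. Let $t_i^*\le\dots\le t_N^*$ be the request times of the nominal play when $d_i=\dots=d_N=\infty$. Then, in the nominal play with arbitrary $d_i,\dots,d_N$,
\begin{align} \label{eq:star}
\rho_i=\min_{j\ge i}\,(t_j^*+d_j).
\end{align}
To see this, suppose inductively that the minima of $t_l+d_l$ and of $t_l^*+d_l$ over $i\le l<j$ have a common value $r$. If $r>\min(t_j,t_j^*)$, the rule for request $j$ sees the same information in both plays up to that time, so $t_j=t_j^*$. Otherwise packet $j$ changes neither minimum.

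\begin{lemma} \label{lem:attack}
Let $\mu_p$ be any strategy with $U(\mu_p)<\infty$. Let $1\le i\le N+1$ and $s\in[t_0,t_f)$, and define in the nominal play
\[
\phi(t)=\Pr(t_{i-1}\le s,\ \rho_i>t).
\]
Then $\sigma(\phi)\le s$.
\end{lemma}

\begin{proof}
Take $v\in L^2$ vanishing before $s$, with response $\eta_v$, and take $c>0$. On the event $E=\{t_{i-1}\le s\}$, let the evader play $w=\pm cv$ before $\rho_i$ and $w=0$ afterwards. Outside $E$, let it play $w=0$. Both signs give admissible strategies, since the evader knows at time $s$ whether $E$ has occurred.

On $E$, the contents of packets $1,\dots,i-1$ do not depend on the deviation. The argument for \eqref{eq:star} thus applies unchanged, and $\rho_i$ has its nominal value. Before $\rho_i$ the pursuer has its nominal information, so $u_p$ and $\bar x$ are also nominal. On this time interval the integrand of \eqref{eq:square} is
\[
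\|\zeta\pm cR_p^{-1}B\T P\eta_v\|_{R_p}^2-c^2\|v\|_{R_e}^2,
\]
where $\zeta=u_p+R_p^{-1}B\T P\bar x$ does not depend on the sign. Its average over the two signs is at least $c^2\ell_v$. After $\rho_i$, and outside $E$, the integrand is nonnegative. Hence
\[
U(\mu_p)\ge V+c^2q_\phi(v).
\]
Since $c$ is arbitrary, $q_\phi(v)\le0$, and Lemma~\ref{lem:jacobi} applies.
\end{proof}

Now fix a schedule $t_0\le t_1\le\dots\le t_N<t_f$, and let
\begin{align} \label{eq:Fi}
F_i(t)=\Pr(\rho_i>t)=\prod_{j=i}^NS(t-t_j),\qquad F_{N+1}=1 .
\end{align}
Lemma~\ref{lem:attack} shows that a finite guarantee requires
\begin{align} \label{eq:test}
t_{i-1}\ge\sigma(F_i),\qquad i=1,\dots,N+1 .
\end{align}

Assuming \eqref{eq:test}, we construct a control law. If $t_{i-1}<t_i$, let $M_i$ solve \eqref{eq:M} with $F=F_i$; it is bounded on $[t_i,t_f)$. If $t_{i-1}=t_i$, put $M_i=0$. For $i=1,\dots,N$, define
\begin{align}
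\dot X_i&=\big(A_1+\one_{\{t<\rho_i\}}GM_i\big)X_i,\quad X_i(t_i)=I, \label{eq:X}\\
\nu_i&=\eta(t_i)-\sum_{l<i}X_l(t_i)\nu_l . \label{eq:nu}
\end{align}
The pursuer plays
\begin{align} \label{eq:up}
u_p=-R_p^{-1}B\T P(\bar x+\hat\eta),\quad \hat\eta(t)=\sum_{i:\,\rho_i\le t}X_i(t)\nu_i .
\end{align}
This is implementable: once $\rho_i\le t$, the pursuer knows $\rho_1,\dots,\rho_i$ and $\eta(t_1),\dots,\eta(t_i)$. The vector $\nu_i$ is the unexplained part of the $i$-th sample. The pursuer propagates it as if the evader had used the maximizing feedback in \eqref{eq:id} until the sample was delivered, and had then stopped.

\begin{theorem} \label{thm:test}
Consider any delay law on $[0,\infty]$ and any fixed schedule. If \eqref{eq:test} holds, then \eqref{eq:up} and $w=0$ form a saddle point with payoff $V$. If \eqref{eq:test} fails, then $U(\mu_p)=\infty$ for every strategy $\mu_p$ with this schedule. \hfill$\triangle$
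\end{theorem}

\begin{proof}
The second statement is Lemma~\ref{lem:attack} with $s=t_{i-1}$. For the first, \eqref{eq:square} and \eqref{eq:up} give $\bar J=V+\mathcal Q(w)$, where
\[
\mathcal Q(w)=\int_{t_0}^{t_f}\big(\|\eta-\hat\eta\|_W^2-\|w\|_{R_e}^2\big)\d t .
\]
We must prove $\E\mathcal Q(w)\le0$. The pursuer does not randomize, so $w(t)$ is a Borel function of $t$, the evader's seed and the record of arrivals up to $t$. Call such inputs \emph{causal}. For given delays, the map $w\mapsto\eta-\hat\eta$ is linear, and its $L^2$ operator norm is bounded uniformly in the delays. By truncation and continuity, it suffices to consider bounded causal inputs.

Let $\mathcal A_i$ be the set of bounded causal inputs that vanish before $t_{i-1}$. We show that $\E\mathcal Q\le0$ on $\mathcal A_i$ for $i=N+1,\dots,1$. On $\mathcal A_{N+1}$ all $\nu_l$ vanish, so $\mathcal Q=q_{F_{N+1}}\le0$ pathwise, by \eqref{eq:test} and Lemma~\ref{lem:jacobi}. If $t_{i-1}=t_i$, then $\mathcal A_i=\mathcal A_{i+1}$ and there is nothing to prove.

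Let $t_{i-1}<t_i$ and $w\in\mathcal A_i$. Put $y=\eta(t_i)$ and write $w=w^a+w^b$, with
\[
w^a(t)=\begin{cases}w(t), & t<t_i,\\ \one_{\{t<\rho_i\}}R_e^{-1}C\T M_i(t)X_i(t)y, & t\ge t_i .\end{cases}
\]
Then $w^b\in\mathcal A_{i+1}$.

By \eqref{eq:X}, the response to $w^a$ equals $X_i(t)y$ for $t\ge t_i$. For this input, \eqref{eq:nu} gives $\nu_i=y$ and $\nu_l=0$ for $l\ne i$. Its estimate $\hat\eta$ is therefore zero before $\rho_i$ and exact from $\rho_i$ on. For the input $w^b$ we have $\nu_1=\dots=\nu_i=0$, so its estimate is zero before $\rho_{i+1}$, and hence before $\rho_i$.

By linearity, $w$ and $w^b$ both have zero estimate before $\rho_i$. From $\rho_i$ on, they are equal and have the same error $\eta-\hat\eta$. Consequently,
\begin{align} \label{eq:diff}
\mathcal Q(w)-\mathcal Q(w^b)=\int_{t_0}^{t_f}\one_{\{t<\rho_i\}}\big(\ell_w-\ell_{w^b}\big)\d t .
\end{align}

Condition on the evader's seed and on $d_1,\dots,d_{i-1}$. Let $v,v^a,v^b$ be the deterministic inputs obtained from $w,w^a,w^b$ by setting $d_i=\dots=d_N=\infty$. By causality, they agree with $w,w^a,w^b$ before $\rho_i$. By independence, $\rho_i$ still has survival function $F_i$. The conditional expectation of \eqref{eq:diff} is thus $q_{F_i}(v)-q_{F_i}(v^b)$.

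Apply \eqref{eq:id} with $s=t_i$ to each of the three inputs. The inputs $v$ and $v^a$ agree before $t_i$, where $v^b$ vanishes. After $t_i$, the residual $w-R_e^{-1}C\T M_i\eta$ is zero for $v^a$, so it is the same for $v$ and $v^b$. It follows that
\[
q_{F_i}(v)-q_{F_i}(v^b)=q_{F_i}(v^a)\le0,
\]
because $v^a$ vanishes before $t_{i-1}\ge\sigma(F_i)$. Hence $\E\mathcal Q(w)\le\E\mathcal Q(w^b)\le0$, which completes the induction.
\end{proof}

It remains to see when some finite schedule passes the test. Apart from a boundary case, this depends only on the shortest possible delay $d_{\min}=\inf\{a:S(a)<1\}$. For $h\ge0$, let
\[
\gamma(h)=\sup\int_s^{\min(s+h,\,t_f)}\|\eta\|_W^2\,\d t ,
\]
where the supremum is over $s\in[t_0,t_f)$ and inputs $w$ that vanish before $s$ and satisfy $\int\|w\|_{R_e}^2\d t\le1$.

\begin{corollary} \label{cor:finite}
Consider any delay law with $d_{\min}<\infty$. If $\gamma(d_{\min})<1$, then some finite fixed schedule satisfies \eqref{eq:test}. This is always the case when $d_{\min}=0$. If $\gamma(d_{\min})>1$, then $U(\mu_p)=\infty$ for every strategy and every budget.
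\end{corollary}

\begin{proof}
Choose $\kappa$ such that $\|\eta(t)\|_W^2\le\kappa\big(\int_{t_0}^t\|w\|_{R_e}\d r\big)^2$ for all $t$ and $w$. Then $\gamma(0)=0$ and $\gamma(h+\delta)\le\gamma(h)+\kappa H\delta$. If $\gamma(d_{\min})<1$, we can choose first $h>0$ and then an integer $k$ so that
\begin{align} \label{eq:small}
\gamma(d_{\min}+2h)+\kappa H(h+H\beta^k)\le1,
\end{align}
where $\beta=S(d_{\min}+h)<1$. Make $k$ requests at each of the times $t_0+h,t_0+2h,\dots$ that precede $t_f$. By Lemma~\ref{lem:mono}, it suffices to show that $\sigma(F)\le s$ for each grid point $s\in[t_0,t_f)$, where
\[
F(t)=\prod_{l\ge1}S(t-s-lh)^k .
\]

Let $w$ vanish before $s$, and put $\mathcal E=\int F\|w\|^2_{R_e}\d t$. Decompose $F$ into indicators of initial intervals, as in Lemma~\ref{lem:mono}. This shows that the times $t<s+d_{\min}+2h$ contribute at most $\gamma(d_{\min}+2h)\mathcal E$ to $\int F\|\eta\|_W^2\d t$. At later times,
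\[
F(t)=S(t-s-h)^kF(t-h)\le\beta^kF(t-h).
\]
If $F(t)>0$, the Cauchy--Schwarz inequality then gives
\[
F(t)\|\eta(t)\|_W^2\le\kappa\,\mathcal E\int_s^t\frac{F(t)}{F(r)}\,\d r\le\kappa\,\mathcal E\,(h+H\beta^k).
\]
By \eqref{eq:small}, $q_F(w)\le0$, and Lemma~\ref{lem:jacobi} applies.

If $\gamma(d_{\min})>1$, there are an interval $[s,b]$ with $b-s\le d_{\min}$ and an input $v$ supported on it with $\int_s^b\ell_v\,\d t>0$. Almost surely, no packet requested after $s$ arrives before $b$. Averaging over $w=\pm cv$ as in Lemma~\ref{lem:attack} gives $U(\mu_p)\ge V+c^2\int_s^b\ell_v\,\d t$ for every $c$.
\end{proof}

\subsection{Optimal Request Times}

The bound on $t_{i-1}$ in \eqref{eq:test} involves only later requests. This suggests working backwards and placing each request as early as the test allows:
\begin{align} \label{eq:greedy}
\theta_1=\sigma(1),\qquad \theta_{k+1}=\sigma\Big(\prod_{j=1}^kS(\,\cdot-\theta_j)\Big).
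\end{align}
By Lemma~\ref{lem:mono}, $\theta_1\ge\theta_2\ge\cdots$. Let
\[
N^*=\min\{k\ge0:\theta_{k+1}=t_0\},\qquad\min\emptyset=\infty .
\]
For a delay law with a bounded hazard rate $\lambda$, extended by zero to negative arguments, $\theta_{k+1}$ is the escape time of \eqref{eq:Pi} with
\[
\lambda_F(t)=\sum_{j=1}^k\lambda(t-\theta_j).
\]
In contrast to the ideal channel, each instance depends on all the later ones. The rule is optimal provided that an older packet in flight is never less likely to arrive soon than a younger one.

\begin{assumption} \label{asm:ifr}
The delay has a nondecreasing hazard rate on the horizon, in the sense that
\[
S(b+h)\,S(a)\le S(a+h)\,S(b)
\]
for all real $a\le b$ and $h\ge0$ with $b+h<H$.
\end{assumption}

This is the increasing failure rate property of reliability theory \cite{barlow}. It holds whenever $S$ is log-concave. Examples are constant, uniform and exponential delays, gamma and Weibull delays with shape at least one, and any of these plus a constant.

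\begin{theorem} \label{thm:opt}
Let Assumption~\ref{asm:ifr} hold.

(a) If $N^*<\infty$, then the fixed schedule $t_i=\theta_{N^*+1-i}$, $i=1,\dots,N^*$, with the control law \eqref{eq:up}, guarantees the payoff $V$.

(b) Every strategy with a finite budget $N<N^*$ has $U(\mu_p)=\infty$, even if its requests are adaptive and randomized. \hfill$\triangle$
\end{theorem}

\begin{proof}
The schedule in (a) satisfies \eqref{eq:test} with equality, so Theorem~\ref{thm:test} applies.

For (b), let $\mu_p$ have budget $N$ and $U(\mu_p)<\infty$. Write $\vartheta_j=\theta_{N+1-j}$. We prove that, in the nominal play,
\begin{align} \label{eq:claim}
t_j\ge\vartheta_j\quad\text{almost surely},\qquad j=N,N-1,\dots,0 .
\end{align}
The case $j=0$ says that $\theta_{N+1}=t_0$, that is, $N\ge N^*$.

Let $1\le i\le N+1$, and assume \eqref{eq:claim} for $i\le j\le N$. Put
\[
F(t)=\prod_{j=i}^NS(t-\vartheta_j),
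\]
so that $\sigma(F)=\vartheta_{i-1}$. Suppose that \eqref{eq:claim} fails for $i-1$. Then $E=\{t_{i-1}\le s\}$ has positive probability for some $s\in[t_0,\vartheta_{i-1})$.

Condition on $\omega$, the pursuer's seed together with $d_1,\dots,d_{i-1}$. This determines whether $E$ occurs. By \eqref{eq:star},
\begin{align} \label{eq:phiomega}
\phi_\omega(t):=\Pr(\rho_i>t\mid\omega)=\prod_{j=i}^NS(t-t_j^*).
\end{align}

For almost every $\omega$, we may assume that $t_j^*\ge\vartheta_j$ for all $j$ in this product. Indeed, let $j$ be the first index with $t_j^*<\vartheta_j$. If $t_l^*+d_l>t_j^*$ for all $i\le l<j$, then requests $i,\dots,j$ are made at their starred times, and $t_j<\vartheta_j$. By the induction hypothesis, this event has conditional probability zero:
\[
\prod_{l=i}^{j-1}S(t_j^*-t_l^*)=0 .
\]
The factors with $l<j$ therefore make \eqref{eq:phiomega} vanish for $t\ge t_j^*$. The factors with $l\ge j$ equal one for $t<t_j^*$. We can thus replace $t_j^*,\dots,t_N^*$ by $t_f$ without changing $\phi_\omega$ on $[t_0,t_f)$.

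It follows that $\phi_\omega\ge F$. For $t\le t'<t_f$, apply Assumption~\ref{asm:ifr} with $a=t-t_j^*$, $b=t-\vartheta_j$ and $h=t'-t$, and multiply over $j$ to get
\[
F(t')\,\phi_\omega(t)\le F(t)\,\phi_\omega(t').
\]
Integrating both inequalities over $E$, we find that $\phi(t)=\Pr(E,\ \rho_i>t)$ satisfies
\[
\phi\ge\Pr(E)\,F,\qquad F(t')\,\phi(t)\le F(t)\,\phi(t').
\]
So $F=g\phi$, where $g=F/\phi$ (with $0/0=0$) is bounded and nonincreasing. Lemmas~\ref{lem:mono} and~\ref{lem:attack} now give
\[
\vartheta_{i-1}=\sigma(F)\le\sigma(\phi)\le s,
\]
which contradicts the choice of $s$.
\end{proof}

Under Assumption~\ref{asm:ifr}, Corollary~\ref{cor:finite} and Theorem~\ref{thm:opt}(b) show that \eqref{eq:greedy} reaches $t_0$ in finitely many steps whenever $\gamma(d_{\min})<1$. For exponential delays of any mean, it does so in every game satisfying Assumption~\ref{asm:P}.

\begin{remark}
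For zero delay, the product in \eqref{eq:greedy} is $\one_{\{t<\theta_k\}}$, and \eqref{eq:M} becomes \eqref{eq:maity} with $\Pi(\theta_k)=-P(\theta_k)$. Moreover $\rho_i=t_i$, so $\bar x+\hat\eta$ is the estimate used in \cite{maity}. Theorem~\ref{thm:opt} thus contains \cite[Theorem~2]{maity}, and extends its optimality statement from fixed schedules to adaptive and randomized ones.
\end{remark}

\subsection{Packet Dropouts}

Suppose that each packet is lost with probability $p\in(0,1)$ and is otherwise delivered at once. The $N+1$ conditions in \eqref{eq:test} then reduce to one.

\begin{corollary} \label{cor:drop}
Given a fixed schedule, solve \eqref{eq:maity} backwards from $\Pi(t_f)=-Q_f$, applying the jump
\[
\Pi(t_i^-)=p\,\Pi(t_i)-(1-p)P(t_i)
\]
once for each request. The pursuer can guarantee $V$ if this solution has no escape time in $(t_0,t_f]$. Otherwise it cannot guarantee a finite payoff with this schedule.
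\end{corollary}

\begin{proof}
We have $F_1=p^{i-1}F_i$ on $[t_{i-1},t_f)$. By Lemma~\ref{lem:jacobi}, the condition $\sigma(F_1)=t_0$ implies the other conditions in \eqref{eq:test}. Let $M$ solve \eqref{eq:M} for $F_1$. The product $F_1M$ is continuous, and each request multiplies $F_1$ by $p$, so $M(t_i^-)=pM(t_i)$. Substitute $\Pi=-P-M$ and apply Theorem~\ref{thm:test}.
\end{proof}

This channel violates Assumption~\ref{asm:ifr}, and it shows that the assumption cannot simply be removed from Theorem~\ref{thm:opt}. If $\theta_1>t_0$, requests placed at $\theta_1$ do not change $M$ on $(\theta_1,t_f)$. The recursion \eqref{eq:greedy} therefore stays at $\theta_1$ forever, although a finite schedule exists by Corollary~\ref{cor:finite}.

\subsection{Example~\ref{ex} Revisited}

Write $M=mP$ with $m$ scalar, and use the backward clock $\tau=\ln(3-2t)\in[0,\ln3]$. Then $m=0$ at $\tau=0$, and
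\begin{align} \label{eq:m}
\frac{\d m}{\d\tau}=(m+1)(m+2)-\Big(\frac32-t\Big)\lambda_F\,m .
\end{align}
Where $\lambda_F=0$, the clock time left before escape is $\psi(m)=\ln\frac{m+2}{m+1}$. Since $\psi(0)=\ln2$, we have $\theta_1=\frac12$ for every channel.

\emph{Constant delay $d$.} For $d<\frac12$, \eqref{eq:greedy} becomes $\theta_{k+1}=\max\{0,\,2(\theta_k+d)-\frac32\}$. Its solution is $\theta_{k+1}=\max\{0,\,\frac32-2d-2^k(1-2d)\}$, so
\[
N^*=\Big\lceil\log_2\frac{3-4d}{2-4d}\Big\rceil .
\]
For $d\ge\frac12$ the recursion stays at $\frac12$, and $N^*=\infty$.

The term $GM_i$ in \eqref{eq:X} matters even here. Take $d=\frac14$ and $t_1=\frac12$. For a vector $y\ne0$, let $w=-\frac{3-4t}{3-2t}\,y$ before time $\frac34$ and $w=0$ afterwards. Then $\eta=ty$ on $[0,\frac34]$ and
\[
\int_0^{3/4}\ell_w\,\d t=\Big[\frac{t^2}{3-2t}-\frac t2\Big]_0^{3/4}\|y\|^2=0 .
\]
The ordinary predictor, obtained by deleting $GM_1$, ignores the input on $[\frac12,\frac34]$ and has a nonzero error after time $\frac34$. Scaling $y$ makes its payoff unbounded, whereas \eqref{eq:up} guarantees $V$.

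\emph{Random delay.} Let $S(a)=(1-a)^5$ on $[0,1]$. After a request at $\frac12$ we have $\lambda_F=5/(\frac32-t)$, and \eqref{eq:m} gives $m=1+\tan(\tau-\frac\pi4)$ for $\tau\le\ln2$. Because $\ln2<\frac\pi4$, we get $m<1$ at $t=\frac12$. There $\psi(m)>\ln\frac32$, which exceeds the remaining clock time, so $N^*=1$. A single packet preserves the value, although it misses the deadline $\frac34$ with probability $(\frac34)^5\approx0.24$ and misses the end of the game with probability $\frac1{32}$.

For a uniform delay on $[0,1]$, the same calculation gives $m=\tan(\tau+\frac\pi4)-1$ and $\theta_2=\frac12-\tan(\frac\pi4-\ln2)\approx0.41$. Hence $2\le N^*<\infty$, although no budget suffices for a constant delay with the same mean.

\emph{Dropouts.} By Corollary~\ref{cor:drop}, a request increases the clock time left before escape by $\psi(pm)-\psi(m)$. The derivative of this gain has the sign of $2-pm^2$. Its maximum, attained at $m=\sqrt{2/p}$, is
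\[
\Delta_p=2\ln\frac{\sqrt2+\sqrt p}{1+\sqrt{2p}} .
\]
A fixed schedule with $N$ requests therefore needs $\ln2+N\Delta_p\ge\ln3$. This is also sufficient: going backwards, place a request each time $m$ reaches $\sqrt{2/p}$, until the budget or the horizon is exhausted. The smallest fixed schedule has $\lceil\ln(3/2)/\Delta_p\rceil$ requests. In particular, one request at a fixed time suffices exactly when $p\le(2-\sqrt3)/4$.

\section{Conclusion and Discussions} \label{sec:concl}

The escape-time rule of \cite{maity} extends to independent, identically distributed delays with a nondecreasing hazard rate, once the hazard rates of all later packets are added to the Riccati equation. The resulting schedule is computed offline, and neither adaptation nor randomization reduces the budget it needs. For arbitrary delay laws, including dropouts, the same Riccati equation decides exactly whether a fixed schedule preserves the value.

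The guarantee concerns the expected payoff. On a realization with late packets, a deviating evader can earn more than $V$. The impossibility statements use the evader's knowledge of requests and arrivals, and a less informed evader might be held to $V$ with fewer packets. The control law uses the earlier samples repeated in each packet. If a packet may carry only its own sample, our lower bounds remain valid, but we have not shown that they are attained when packets overtake each other.

Three further questions remain open here. Without Assumption~\ref{asm:ifr} we have an exact test but no general rule for the best schedule. Corollary~\ref{cor:finite} does not cover $\gamma(d_{\min})=1$. Finally, correlated delays, such as those caused by queueing, would make the weights $F_i$ depend on the history of the channel.

\end{document}
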